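# A Dichotomy for Atomic Operations in Parameterized Safety Verification under Release-Acquire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which atomic operations the environment threads of a parameterized system may use if safety verification under release-acquire (RA) is to remain decidable. The known decision procedures allow none, and compare-and-swap is known to cause undecidability. We answer the question for systems with a finite, explicitly listed data domain and declared initial values.

Call an operation *duplicable* if each of its steps can be replaced by a sequence of its steps that has the same effect on memory and returns the same response twice. Fences, modular fetch-and-add and fetch-and-xor are duplicable. Swap, test-and-set and compare-and-swap are not. If the environment uses only duplicable operations, safety verification is PSPACE-complete when the distinguished threads are loop-free, and NEXPTIME-complete when one of them may loop. Allowing any single non-duplicable operation makes the problem undecidable, even without distinguished threads. For operations that apply a function and return the old value, the problem is thus decidable exactly when all the functions are permutations, whether or not the environment has loops.

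## 1 Introduction

Release-acquire (RA) is the fragment of the C++ memory model in which all stores are releases and all loads are acquires. Loads and stores alone synchronize weakly under RA, so programs rely on atomic read-modify-write operations. Even a sequentially consistent (SC) fence is such an operation, namely an update of a dedicated variable [11].

Godbole, Krishna and Meyer [6] initiated the parameterized verification of RA programs. Their systems consist of a few *distinguished* threads and an *environment* of arbitrarily many identical threads. If the environment only loads and stores, they show that safety verification is PSPACE-complete for loop-free distinguished threads (see also [10]) and NEXPTIME-complete if one distinguished thread may loop. If the environment may use compare-and-swap (CAS), the problem is undecidable. They attribute this to *leader isolation*: with CAS, one environment thread can set itself apart from all others.

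Their restriction removes every atomic operation from the environment, although not every atomic operation can isolate a leader. We ask whether leader isolation is the only obstacle, and show that it is.

**Problem Statement.** For a set $F$ of atomic operations, $\mathsf{env}(F)$ denotes an environment that may use loads, stores and the operations in $F$. As in [6], $\mathsf{acyc}$ marks loop-free programs, and $\mathsf{ldr}$ is a distinguished thread that may loop, called the leader. Distinguished threads may use arbitrary operations.

> *Safety Verification*: Given a system $\mathsf{env}(F)\parallel \mathsf{dis}_1\parallel\dots\parallel\mathsf{dis}_n$, does it violate an assertion for some number of environment threads?

The input lists the finite data domain, the initial value of each variable and the table of each operation used. The number $n$ is also part of the input.

**The Criterion.** An *operation* is a finite set of *steps* $d\xrightarrow{\rho}d'$. Such a step atomically replaces the value $d$ by $d'$ and returns the response $\rho$. A *walk* is a sequence of steps of one operation, each starting with the value left by the previous one.

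- An operation is *duplicable* if for each of its steps $d\xrightarrow{\rho}d'$ some walk from $d$ to $d'$ has at least two steps with response $\rho$.
- A step $d\xrightarrow{\rho}d'$ is *one-shot* if no walk from $d$, wherever it ends, has two steps with response $\rho$.

**Contributions.** Our main result is the following dichotomy.

**Theorem 1.** *Let $F$ be a set of operations.*

1. *If all operations in $F$ are duplicable, safety verification is PSPACE-complete for $\mathsf{env}(F)\parallel\mathsf{dis}_1(\mathsf{acyc})\parallel\dots\parallel\mathsf{dis}_n(\mathsf{acyc})$, and NEXPTIME-complete if a leader is added.*
2. *Otherwise it is undecidable for $\mathsf{env}(F)$. If some operation in $F$ has a one-shot step, it is undecidable for $\mathsf{env}(F,\mathsf{acyc})$.*

The second case occurs exactly when the environment can isolate a leader (Corollary 7). The usual instructions are classified as follows, leaving aside arguments with which they never change the value.

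| Environment instruction | Safety verification |
|---|---|
| SC fence | decidable |
| fetch-and-add modulo $m$, fetch-and-xor | decidable |
| or, and, min, max without a return value | decidable |
| or, and, min, max returning the old value | undecidable, even if loop-free |
| swap, test-and-set, CAS | undecidable, even if loop-free |
| saturating increment on three or more values, without a return value | undecidable |

The border cuts across the consensus hierarchy [8], in which fetch-and-add and test-and-set are on the same level. The entry for fetch-and-add depends on wrap-around, and we claim nothing for unbounded counters.

**A Branching Semantics.** With duplicable operations, letting environment threads fork at any time does not affect safety (Section 4). Both upper bounds are proved for this semantics.

**Loop-Free Setting.** The PSPACE procedure of [6] discards environment messages and later regenerates them with fresh threads. This fails for a single fence, because environment threads can then disable one another (Example 2). We show that a *skeleton* of polynomial size captures all such interference, however many updates are executed (Section 5).

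**Leader Setting.** In the presence of a leader, every violation has a branching witness of exponential size (Section 6).

**Lower Bounds.** Hardness in Theorem 1(1) is due to [6]. There the problem is shown to be PSPACE-hard for $\mathsf{env}(\emptyset,\mathsf{acyc})$ and NEXPTIME-hard for $\mathsf{env}(\emptyset,\mathsf{acyc})\parallel\mathsf{ldr}$. We obtain Theorem 1(2) by reduction from a theorem of Conrado and Pavlogiannis [3] (Section 3).

**Related Work.**

*Verification under RA.* For non-parameterized programs, Abdulla et al. [1] proved undecidability with CAS. Conrado and Pavlogiannis [3] proved it for loads and stores alone. They recover decidability by bounding both the context switches and the updates of an execution, and we bound neither. To our knowledge, no earlier decidability result for parameterized RA admits updates or fences in the environment. The relay of Section 3.2, the gaps of Section 5 and the essential events of Section 6 adapt ideas of [6]. Parameterized verification under TSO is studied in [2].

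*Anonymous Threads.* Running clones in lockstep is a classical argument [5], known in verification as the copycat lemma [4]. Section 4 extends it to updates. Guerraoui and Ruppert [7] showed that an object has an anonymous obstruction-free implementation from registers exactly when it is *idempotent*. Roughly, an operation can then be repeated with the same response and no visible effect. Duplicability is a more liberal condition of the same kind, since it allows intermediate invocations with other responses.

## 2 The Release-Acquire Semantics

### 2.1 Program Syntax

We use the while-language of [6], with an arbitrary operation $O$ in place of CAS:

$$c ::= \mathsf{skip}\mid \mathsf{assume}\ e\mid \mathsf{assert\ false}\mid r:=e\mid c;c\mid c\oplus c\mid c^*\mid r:=x\mid x:=r\mid r:=O(x).$$

Registers $r$ and shared variables $x\in\mathsf{Var}$ range over a finite set $\mathsf{Dom}\subseteq\mathbb N$, which contains the values and responses of the operations used. Expressions can be evaluated in polynomial time. An instruction with register arguments is a choice between operations, one for each value of the arguments.

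A *state* consists of a control location and a register valuation, so it has polynomial size. Transitions between states are labelled $\mathsf{ld}(x,d)$, $\mathsf{st}(x,d)$ or $\mathsf{up}(x,d,d')$. We treat local instructions as loads from a dummy variable that is never written. At an instruction $r:=O(x)$, every step $d\xrightarrow{\rho}d'$ of $O$ gives a transition labelled $\mathsf{up}(x,d,d')$. Its target depends only on the current state and on $\rho$.

### 2.2 Release-Acquire Semantics

We use the axiomatic definition of RA [11], which is equivalent to the timestamp semantics [9] used in [6].

An *execution* has a finite set of *events*. Each variable has an *initial write*. Every other event is owned by the environment or by a distinguished thread, and carries a transition of its owner's program. Initial writes, stores and updates are called *writes*, and $\mathsf{val}(w)$ is the value written by $w$. The events are related as follows.

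- **(E1)** A non-initial event $e$ either has no parent and starts in its owner's initial state, or has a *parent* $\mathsf{par}(e)$ with the same owner that ends in the state where $e$ starts. The events of each distinguished thread form a single path.
- **(E2)** The writes on each variable are totally ordered by the *modification order* $<$, with the initial write first.
- **(E3)** Each load or update $e$ has a *source* $\mathsf{src}(e)$, which is a write on the same variable with the value that $e$ reads. The source of an update is its immediate predecessor in $<$.
- **(E4)** No environment event is the parent of two events.

By (E4), the environment events form disjoint paths. These are the environment threads.

The *edges* of an execution are $\mathsf{par}(e)\to e$, $\mathsf{src}(e)\to e$, and $w\to e$ for initial $w$ and non-initial $e$. Their transitive closure $\to^+$ is *happens-before*, and $\to^*$ is its reflexive closure. Let $\mathsf{pos}(e)$ be $\mathsf{src}(e)$ for a load and $e$ for a write. A strict partial order $\prec$ on the events is *admissible* if it contains all edges and satisfies

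$$w\prec e\ \Longrightarrow\ w\le \mathsf{pos}(e)\qquad\text{(coherence)}$$

for every write $w$ and event $e$ on the same variable. An execution is *consistent* if it has an admissible order, or equivalently if $\to^+$ is admissible.

Cutting the modification order before each store divides it into *chains*. A chain is an initial write or a store, followed by updates. Each write of a chain happens before the later ones.

For the upper bounds we normalize the input. We replace $\mathsf{assert\ false}$ by a store of $1$ to a fresh variable with initial value $0$. We then add a distinguished thread whose only event $z$ loads $1$ from this variable. The question becomes whether some consistent execution contains $z$.

**Example 2.** A fence applies $\{0\xrightarrow{0}0\}$ to a dedicated variable. With all variables initially $0$, consider the environment program

$$(x:=1;\ \mathsf{fence};\ r:=y;\ \mathsf{assume}\ r=0)\ \oplus\ (y:=1;\ \mathsf{fence};\ r:=x;\ \mathsf{assume}\ r=0).$$

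Either branch can be completed. No consistent execution completes both, because all fences lie in one chain. In contrast, any two executions of an environment with only loads and stores can be run side by side.

### 2.3 Duplicable Operations

The table in the introduction follows from Theorem 1 and the next proposition. The CAS of [6] is the case of (1) in which $f$ is defined at a single point.

**Proposition 3.** *Let $f$ be a partial function on a finite set.*

1. *The operation with steps $d\xrightarrow{d}f(d)$ is duplicable if $f$ permutes its domain of definition. Otherwise it has a one-shot step.*
2. *The operation with steps $d\xrightarrow{0}f(d)$ is duplicable iff every value $f(d)$ lies on a cycle of $f$.*

*Proof.* A walk from $d$ follows the orbit of $d$. In (1), the response $d$ can occur twice iff $d$ lies on a cycle. In that case, one round of the cycle and one more step lead to $f(d)$. All points of the domain lie on cycles iff $f$ permutes the domain. In (2), a walk of length at least two from $d$ to $f(d)$ exists iff $f(d)$ lies on a cycle. ∎

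## 3 Undecidability for Non-Duplicable Operations

In this section we prove Theorem 1(2). We reduce from the following problem.

**Theorem 4** (Conrado and Pavlogiannis [3, Theorem 1.1]). *Given finite transition systems $P_1,\dots,P_k$ labelled by loads and stores, it is undecidable whether some consistent execution of $P_1\parallel\dots\parallel P_k$ takes every thread to its final state.*

Let each thread set a flag when it finishes, and add a thread that reads all flags and then asserts false. We may thus assume that the question is whether $P_1\parallel\dots\parallel P_k$ violates an assertion.

### 3.1 Isolating Leaders

Let $d\xrightarrow{\rho}d'$ be a step witnessing that $O$ is not duplicable. For a fresh variable $t$ with initial value $d$, define

$$\mathsf{elect}(t)=\ r:=O(t);\ \mathsf{assume}\ r=\rho;\ r:=t;\ \mathsf{assume}\ r=d'.$$

**Lemma 5.** *One thread can complete $\mathsf{elect}(t)$. If $t$ is used nowhere else, no two threads complete it in the same consistent execution.*

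*Proof.* A thread can take the given step and then load its own update. Suppose two threads complete the code. The writes on $t$ form a single chain, which spells a walk from $d$. By coherence, each thread loads $d'$ from a write at or after its own update. The chain up to the later of these two writes is a walk from $d$ to $d'$ with two responses $\rho$, a contradiction. ∎

Take the environment program $\bigoplus_{i}(\mathsf{elect}(t_i);P_i)$. By Lemma 5, each $P_i$ is run by at most one thread. Deleting all events outside the $P_i$ therefore leaves a consistent execution of $P_1\parallel\dots\parallel P_k$. Conversely, prefixing each $P_i$ with a solo run of $\mathsf{elect}(t_i)$ preserves consistency. Hence the problem is undecidable for $\mathsf{env}(\{O\})$.

### 3.2 Removing the Loops

Now let $d\xrightarrow{\rho}d'$ be one-shot. As in [6, Section 3], a relay of short threads simulates each $P_i$. We use fresh variables $t_i$, initially $d$, and $s_i$, initially the initial state of $P_i$. The environment chooses an index $i$ and a transition $q\xrightarrow{\ell}q'$ of $P_i$, and runs

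$$r:=O(t_i);\ \mathsf{assume}\ r=\rho;\ \ r:=s_i;\ \mathsf{assume}\ r=q;\ \ \ell;\ \ s_i:=q';\ \ t_i:=d.$$

Fix a consistent execution and an index $i$. Call a thread a *winner* if its update on $t_i$ returns $\rho$. Every chain on $t_i$ starts with the value $d$, so it contains the update of at most one winner. Every such chain, except the initial one, starts with the last store of a winner.

Say that $h'$ succeeds $h$ if the update of the winner $h'$ lies in the chain started by $h$. Each winner has at most one successor, and all winners but at most one have a predecessor. The relation is acyclic because it follows happens-before. So the winners form a sequence $h_1,h_2,\dots$ in which all events of $h_j$ happen before the update of $h_{j+1}$.

By coherence and acyclicity, $h_1$ loads the initial value of $s_i$, and $h_{j+1}$ loads the value stored by $h_j$. The events $\ell$ of the winners therefore form a run of $P_i$, ordered by happens-before. Keeping only these events, for all $i$, gives an execution of $P_1\parallel\dots\parallel P_k$. The restriction of happens-before is admissible for it.

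Conversely, take a consistent execution of $P_1\parallel\dots\parallel P_k$ and replace each event by a relay thread. Order the new events first by happens-before on the simulated events and then by program order. This order is total on the accesses to each $t_i$ and $s_i$. Use it as their modification order, and let each read of these variables take the latest preceding write. The order is then admissible. This completes the proof of Theorem 1(2). ∎

## 4 A Branching Semantics

A *branching execution* satisfies (E1)–(E3), but not necessarily (E4). Its environment events form a forest. Consistency is defined as before, and every execution is a branching execution. For duplicable operations, branching adds no violations.

**Theorem 6.** *Suppose that the environment uses only duplicable operations. For every consistent branching execution $G$ there is a consistent execution $G'$ with the same distinguished events. Moreover, every state in which an environment event of $G$ ends is reached by two different threads of $G'$.*

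*Proof.* For every step $d\xrightarrow{\rho}d'$ of a duplicable operation and every $k$, some walk from $d$ to $d'$ has at least $k$ responses $\rho$. To obtain it, repeatedly replace a step with response $\rho$ by the walk that duplicability provides for that step.

We replace each event $e$ by a *block* $B(e)$. For initial and distinguished events, $B(e)=\{e\}$. For environment events we proceed from the leaves to the roots and set

$$k(e)=\max\Big(2,\sum_{\mathsf{par}(c)=e}|B(c)|\Big).$$

- If $e$ is a load or a store, $B(e)$ is a list of $k(e)$ events with the transition of $e$.
- If $e$ is an update taking the step $d\xrightarrow{\rho}d'$, choose a walk from $d$ to $d'$ with at least $k(e)$ responses $\rho$. Then $B(e)$ lists one update for each step of the walk. Each starts in the same state as $e$ and executes the same instruction.

In both cases, at least $k(e)$ events of $B(e)$ end in the same state as $e$. From these we can choose pairwise distinct parents for all events in the blocks of the children of $e$. This gives (E1) and (E4). Events of one block lie in different threads, which gives the last claim of the theorem.

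In the modification order, replace each write by its block. The last event of $B(w)$ writes $\mathsf{val}(w)$, so every update can read from its predecessor. Let the loads in $B(e)$ read from the last event of $B(\mathsf{src}(e))$. This gives (E2) and (E3).

For $e'\in B(e)$ and $f'\in B(f)$, put $e'\prec f'$ if $e\to^+f$, or if $e=f$ is a write and $e'<f'$. This strict partial order contains all edges, and it is coherent within each block. Now let $w\to^+e$ on the same variable, with $w'\in B(w)$ and $e'\in B(e)$. If $e$ is a write, then $w<e$ and so $w'<e'$. If $e$ is a load, then $w\le\mathsf{src}(e)$. Since $e'$ reads the last event of $B(\mathsf{src}(e))$, we get $w'\le\mathsf{src}(e')$. Hence $\prec$ is admissible. ∎

A program *isolates a leader* if it has a state that is reached in some consistent execution, but never by two threads in the same consistent execution. Lemma 5 and Theorem 6 give the following.

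**Corollary 7.** *Some program in $\mathsf{env}(F)$ isolates a leader iff $F$ contains a non-duplicable operation.*

A *witness* is a consistent branching execution that contains $z$. By Theorem 6, it remains to decide whether a witness exists. We will not use duplicability again. Instead we use *copies*: a copy of an environment write is a new event with the same transition and the same parent, if any.

## 5 Safety Verification with Loop-Free Threads

**Theorem 8.** *If all distinguished threads are loop-free, the existence of a witness can be decided in PSPACE.*

A chain made only of environment writes can be copied for each thread that needs it. A chain containing an initial or distinguished write must be shared, but there are only polynomially many such chains. We cut them into polynomially many segments, inside which the value stays in a strongly connected set. The threads updating a segment are totally ordered by happens-before. What they know, measured in segments, can therefore change only polynomially often, and we can guess these changes in advance.

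We first define the guess and a system of inference rules. We then prove the rules complete and sound, and finally bound the space needed to apply them.

### 5.1 Skeletons

A *skeleton* consists of the following three parts.

**Runs.** There is one run for each distinguished thread, and one of these runs consists of $z$. This fixes the distinguished events. We tag the states on the runs with their thread and position, so that they differ from each other and from environment states.

**Slots.** For each variable $x$ there is a sequence of *anchors*. It starts with the initial write and contains each distinguished write on $x$ exactly once. Its other members are environment events, each with a store or update transition on $x$.

Cut the sequence into *groups* before each store, and put a *gap* after each group. The anchors and gaps, in this order, are the *slots* of $x$. If an anchor $a$ is an update, then $a^-$ denotes the anchor before it.

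For an anchor $a$ on $x$, let $\Gamma_a$ be the following graph on $\mathsf{Dom}$. It has an edge $(d,d')$ whenever some environment anchor $b\le a$ in the group of $a$ is labelled $\mathsf{up}(x,d,d')$. Let $D_a$ be the strongly connected component of $\mathsf{val}(a)$ in $\Gamma_a$.

**Views.** A *view* maps each variable to one of its slots. Views are ordered pointwise, $V_0$ is the least view, and $|V|$ is the sum of the positions of the slots in $V$. The skeleton gives a view $V_e$ for every anchor and every distinguished load $e$, with $V_e=V_0$ for initial writes. It also gives a set $C_a$ of views for every anchor $a$. We require:

- **(S1)** $C_a$ is totally ordered with least element $V_a$. If $a$ is on $x$, then $W(x)=a$ for all $W\in C_a$.
- **(S2)** If $a$ is labelled $\mathsf{up}(x,d,d')$, then $d\in D_{a^-}$, and $W\le V_a$ for all $W\in C_{a^-}$.

Given a skeleton, we derive *atoms* $\mathsf{state}(q,V)$, $\mathsf{msg}(x,d,V)$ and $\mathsf{done}(a)$. The view of the first two is $V$, and that of $\mathsf{done}(a)$ is $V_a$. The *facts* are $\mathsf{state}(q,V_0)$ for the initial states $q$ and $\mathsf{done}(a)$ for the initial writes $a$.

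Each rule in the following table concerns a transition from $q$ to $q'$ of the environment or of one of the runs. It has a premise $\mathsf{state}(q,V)$ and possibly a side premise. It is applied with a view $W$ that is **at least the view of each premise**. For a distinguished load $e$, we also require $W=V_e$. A row with two conclusions stands for two rules.

| Rule | Transition | Condition | Side premise | Conclusions |
|---|---|---|---|---|
| Gap-Load | $\mathsf{ld}(x,d)$ | $W(x)$ is a gap | $\mathsf{msg}(x,d,U)$ | $\mathsf{state}(q',W)$ |
| Gap-Store | environment $\mathsf{st}(x,d)$ | $W(x)$ is a gap | none | $\mathsf{state}(q',W)$, $\mathsf{msg}(x,d,W)$ |
| Gap-Update | environment $\mathsf{up}(x,d,d')$ | $W(x)$ is a gap | $\mathsf{msg}(x,d,U)$ | $\mathsf{state}(q',W)$, $\mathsf{msg}(x,d',W)$ |
| Load | $\mathsf{ld}(x,d)$ | $W(x)=a$ and $d\in D_a$ | $\mathsf{done}(a)$ | $\mathsf{state}(q',W)$ |
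| Update | environment $\mathsf{up}(x,d,d')$ | $W(x)=a$, $W\in C_a$, and $(d,d')$ is an edge of $\Gamma_a$ within $D_a$ | $\mathsf{done}(a)$ | $\mathsf{state}(q',W)$ |
| Anchor | that of the anchor $a$ | $W=V_a$ | $\mathsf{done}(a^-)$ if $a$ is an update | $\mathsf{done}(a)$ |

One further rule, Resume, has only a side premise $\mathsf{done}(a)$, for a non-initial anchor $a$. It concludes $\mathsf{state}(q',V_a)$, where $q'$ is the state in which $a$ ends. The *goal* is $\mathsf{state}(q_z,V_z)$, where $q_z$ is the state in which $z$ ends.

### 5.2 From Witnesses to Derivations

**Lemma 9.** *If there is a witness, then the goal is derivable for some skeleton of polynomial size.*

*Proof.* Take the runs from the witness, and let $N$ be their total length. It is linear in the input size, since the distinguished threads are loop-free. Call a chain *shared* if it contains an initial or distinguished write. A *stretch* is a maximal interval of environment updates in a shared chain. As anchors, in modification order, we take

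- the first write of each shared chain,
- all distinguished writes, and
- in each stretch, the first update with each label.

Every stretch follows an anchor of one of the first two kinds. Hence there are at most $(|\mathsf{Var}|+2N)(|\mathsf{Dom}|^2+1)$ anchors. The groups correspond to the shared chains.

Assign a write in a shared chain to the last anchor at or before it. Assign any other write to the gap after the last shared chain before it. This assignment of slots is monotone in $<$.

For a non-initial event $e$, let $\alpha(e)(x)$ be the greatest slot of a write $w\to^*e$ on $x$. For initial writes, let $\alpha(e)=V_0$. Then $\alpha$ is monotone along edges. If $e$ is on $x$, coherence shows that $\alpha(e)(x)$ is the slot of $\mathsf{pos}(e)$. Put $V_e=\alpha(e)$ and $C_a=\{\alpha(w)\mid w\text{ is in slot }a\}$.

The writes in slot $a$ are consecutive members $a=u_0,u_1,\dots,u_k$ of a chain. This gives (S1). A totally ordered set of views has no more elements than there are slots, so the skeleton has polynomial size.

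We claim that each $u_i$ with $i\ge1$ is an environment update along an edge of $\Gamma_a$ within $D_a$. Since $u_i$ is not an anchor, it lies in a stretch, and that stretch contains an anchor $b\le a$ with the same label. So $u_i$ follows an edge of $\Gamma_a$. Hence $u_1,\dots,u_i$ give a path in $\Gamma_a$ from $\mathsf{val}(a)$ to $\mathsf{val}(u_i)$. The updates after $b$, up to and including $a$, lie in the same stretch, so they too follow edges of $\Gamma_a$. They give a path back from $\mathsf{val}(b)=\mathsf{val}(u_i)$ to $\mathsf{val}(a)$. This proves the claim. An update anchor $a$ reads from the last write in slot $a^-$, so (S2) follows.

We now derive atoms by induction along happens-before:

- $\mathsf{state}(q',\alpha(e))$ for each non-initial event $e$ ending in $q'$,
- $\mathsf{done}(e)$ for each anchor $e$, and
- $\mathsf{msg}(x,\mathsf{val}(e),\alpha(e))$ for each write $e$ in a gap of $x$.

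In each case we use $W=\alpha(e)$. The state premise comes from the parent of $e$ or is a fact. If $e$ is a non-initial anchor, apply Anchor and Resume. If $\mathsf{pos}(e)$ is in a gap, then so is the source of $e$, if any, and a Gap rule applies. Otherwise $\mathsf{pos}(e)$ is in the slot of an anchor $a\to^+e$. By the claim, Load or Update applies. Taking $e=z$ yields the goal. ∎

### 5.3 From Derivations to Witnesses

**Lemma 10.** *If the goal is derivable for some skeleton, then there is a witness.*

*Proof.* Take a derivation that lists the facts first and derives each atom once. Sort its atoms by the size $|W|$ of their views, breaking ties by the original order. Premises still precede conclusions.

We process the atoms in this order and grow a consistent branching execution, starting from the initial writes. Each event $e$ gets a view $\beta(e)$, and each write gets a slot. Once the facts are processed, we maintain the following invariants.

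- **(I1)** $\beta$ is monotone along edges. A write $w$ on $x$ is in slot $\beta(w)(x)$, and slots are monotone in $<$.
- **(I2)** The slot of an anchor $a$ is empty until $\mathsf{done}(a)$ is processed. From then on it consists of $a$, with $\beta(a)=V_a$, followed by environment updates. All its writes have values in $D_a$ and views in $C_a$.
- **(I3)** A non-empty gap starts with a store and contains only environment writes.
- **(I4)** Each processed atom $\mathsf{state}(q,V)$ that is not a fact is *represented* by an event with view $V$ ending in $q$. Each processed atom $\mathsf{msg}(x,d,V)$ is represented by a write of $d$ in a gap of $x$, with view $V$.

Every view we assign is the view of the current atom or of an existing event. So while we process an atom with view $W$, all events satisfy $|\beta(e)|\le|W|$.

*Appending.* Call a slot *closed* if it is $a^-$ for an update anchor $a$ that is already present, and *open* otherwise. Appending a write to an open slot separates no update from its source. Indeed, the next write in $<$ is first in its slot. If it were an update, it would be an anchor $a$. Then $a^-$ would be present, and our slot would be $a^-$.

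Suppose we append a write $e$ to an open slot $s$ of $x$, or add a load $e$ that reads the last write of $s$. Suppose also that $\beta(e)(x)=s$ and that $\beta(e)$ is at least the views of the parent and the source of $e$. Then (I1) and consistency are preserved. The event $e$ has no outgoing edges, and by (I1) every write on $x$ that happens before $e$ lies in a slot at most $s$.

*Realizing a path.* Let $m$ be a write in the slot of an anchor $a$, and consider a path in $\Gamma_a$ from $\mathsf{val}(m)$ within $D_a$. For each edge, take a copy of an environment anchor $b\le a$ of the same group that contributes this edge. We *realize* the path by placing these copies directly after $m$, in slot $a$, with view $\beta(m)$. By (I2) and the side premise of Anchor, each such $b$ is present and lies in the chain of $m$, so $b\to^*m$. Hence the parents of the copies happen before $m$ and have views at most $\beta(m)$.

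Now consider an atom with view $W$. If it is derived by Resume, the anchor itself represents it. Otherwise we create an event $e$ with the transition of the rule and with $\beta(e)=W$. Its parent is the representative of the state premise. If that premise is a fact, $e$ has no parent.

*Gap rules.* Suppose there is a side premise $\mathsf{msg}(x,d,U)$. Take the chain of its representative, up to and including the representative. By (I3), this consists of environment writes. By (I1), their parents have views at most $U\le W$. Append copies of these writes, in order and with view $W$, to the gap $W(x)$, and let $e$ read from the last copy. If $e$ is a write, append it to the gap, whether or not there is a side premise. Gaps are open, so the invariants and consistency are preserved.

*Update.* The slot $a=W(x)$ is open. Indeed, if $a=c^-$ for an update anchor $c$, then $W\le V_c$ by (S2), while $W(x)=a<c=V_c(x)$. Thus $|W|<|V_c|$, and $c$ is not yet present.

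Let $m$ be the last write of slot $a$. Both $\beta(m)$ and $W$ lie in the totally ordered set $C_a$, and $|\beta(m)|\le|W|$. Hence $\beta(m)\le W$. Realize a path from $\mathsf{val}(m)$ to $d$ after $m$, and append $e$.

*Anchor.* Here $e=a$, and slot $a$ is empty and open. Suppose that $a$ is an update reading $d$. Then slot $a^-$ is non-empty and open, and $d\in D_{a^-}$. Realize a path to $d$ at the end of that slot. By (S2), all views in that slot are at most $V_a$. Whether $a$ is an update or a store, we can now append it to its own slot.

*Load.* Here the slot $a=W(x)$ may be closed, so we insert instead of appending. Let $m$ be the greatest among $a$ and the writes $w\to^*\mathsf{par}(e)$ on $x$. By (I1), $m$ lies in slot $a$ and $\beta(m)\le W$. Realize after $m$ a closed path from $\mathsf{val}(m)$ through $d$. If an update $m'$ read from $m$, it now reads from the last copy, which has the same value and view as $m$. Let $e$ read $d$ from $m$ or from a copy.

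The invariants are preserved, and it remains to check consistency. The parents of the copies happen before $m$. So no cycle arises, and happens-before between old events is unchanged. An old write $w$ on $x$ that happens before a copy satisfies $w\to^*m$, and hence $w\le m$. A copy happens before an old event $f$ only if $m'\to^*f$. If $f$ is on $x$, this gives $m'\le\mathsf{pos}(f)$, so the copy is below $\mathsf{pos}(f)$. Finally, by the choice of $m$, we do not have $m'\to^*\mathsf{par}(e)$. All writes $w\to^*\mathsf{par}(e)$ on $x$ are therefore old and satisfy $w\le m\le\mathsf{src}(e)$. Coherence follows.

Each tagged state of a distinguished thread occurs in at most one derived atom, because the skeleton fixes its view. So each distinguished event is created at most once, with its predecessor in the run as its parent. Hence (E1) holds. Processing the goal creates $z$. ∎

### 5.4 Space

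*Proof of Theorem 8.* Guess a skeleton within the size bound of Lemma 9, and let $h$ be its number of slots. To verify an atom that is not a fact, guess a rule that concludes it. Verify the side premise by a recursive call. Then replace the current atom by the state premise, if there is one, and continue. Each call uses polynomial space.

Suppose the guesses follow a derivation that derives each atom once. Then the side premises on the call stack are pairwise distinct, and their views do not increase with depth. At most $h$ different views occur among them. Each view belongs to at most $|\mathsf{Var}||\mathsf{Dom}|$ message atoms, and there are at most $h$ atoms $\mathsf{done}(a)$. So we may limit the recursion depth to $h(|\mathsf{Var}||\mathsf{Dom}|+1)$. Lemmas 9 and 10 and Savitch's theorem complete the proof. ∎

## 6 Safety Verification with Leader

**Theorem 11.** *Suppose that all distinguished threads except the leader are loop-free. If there is a witness, then there is one with $2^{p}$ or fewer events, where $p$ is polynomial in the input size.*

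A witness can be checked in time polynomial in its size and that of the input, so its existence is in NEXPTIME. Together with Theorems 6 and 8 and the lower bounds of [6], this proves Theorem 1(1).

The proof has two stages. We first select exponentially many *essential* events and turn all other necessary environment events into copies of these. We then shorten the run of the leader and the chains.

Let $Q\ge2$ bound the number of states of each program. Let $L=|\mathsf{Var}|(|\mathsf{Dom}|+|\mathsf{Dom}|^2)$ be the number of write labels, and let $N$ be the number of events of the loop-free distinguished threads. Then $Q$ is at most exponential, while $L$ and $N$ are polynomial.

### 6.1 Dependency Analysis

Fix a witness. If an environment event $e$ starts in the same state as a proper ancestor $e'$, give $e$ the parent of $e'$, or no parent if $e'$ has none. The old happens-before remains admissible. Repeating this, we may assume that each environment event has at most $Q$ ancestors, itself included. In this subsection, $\to^+$ and $\to^*$ always refer to the resulting witness.

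An environment write is *original* if no environment write with the same label happens before it. We make two choices.

- For each environment write $u$, choose an original $o(u)\to^*u$ with the label of $u$. Writes with the same label in the same chain get the same original, chosen for the first of them.
- Consider each label $\lambda$ such that an environment write labelled $\lambda$ happens before some leader event. Let $\ell_\lambda$ be the first such leader event, and choose an original $o_\lambda\to^+\ell_\lambda$ labelled $\lambda$.

The *support* of a load or update $e$ is the chain of $\mathsf{src}(e)$, up to and including $\mathsf{src}(e)$. The set $K$ of *essential* events is the least set that

- contains the events of the loop-free distinguished threads and all $o_\lambda$,
- contains the parent of each of its environment events, and
- contains $o(u)$ for each environment write $u$ in the support of one of its events.

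It contains no leader event.

**Lemma 12.** $|K|\le N+(N+1)(QL)^{L+1}$.

*Proof.* The *rank* of an original $s$ is the number of labels of environment writes $w\to^*s$. It lies between $1$ and $L$. If $s'\to^+s$ are originals, then $s'$ has smaller rank, since the label of $s$ does not count for $s'$.

Each support contributes at most $L$ originals. So the closure starts from at most $(N+1)L$ originals. Each original $s$ brings at most $Q$ ancestors. Their supports bring at most $QL$ originals, which happen before $s$ and so have smaller rank. Each starting original thus accounts for at most $(QL)^L$ originals and at most $Q(QL)^L$ events. ∎

We classify the environment events outside $K$. Such an event is a *filler* if it is in the support of an essential event. It is *private* if it is not a filler but is in the support of a leader event. We delete the others. A support contains the source of each of its updates, so no surviving event loses its source.

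Next, we turn each filler $u$ into a copy of $o(u)$, and each private write labelled $\lambda$ into a copy of $o_\lambda$. Labels, sources and the modification order stay the same. All parents of environment events now lie in $K$. The result $H$ is therefore a branching execution containing $z$, in which fillers and private writes have no children. The leader events and the private writes together form the *spine*.

**Lemma 13.** *$H$ has an admissible order $\prec$ that is total on the spine.*

*Proof.* For private $u$, let $\hat u$ be the first leader event with $u$ in its support. For all other events, let $\hat e=e$. Then $e\to^*\hat e$ always holds. Define

$$e\prec f\quad\text{iff}\quad \hat e\to^+\hat f,\ \text{ or }\ \hat e=\hat f\text{ and }e\to^+f.$$

This is a strict partial order. It is total on the spine, because private writes with the same $\hat u$ lie in one chain. We need one observation.

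> (†) If $u$ is private and $u\le w\le\mathsf{src}(\hat u)$, then $\hat w=\hat u$.

To see this, let $w\ne u$. Then $w$ is an update with $u$ in its support. It is neither essential nor a filler, since otherwise $u$ would be a filler. It is not a leader event, since $w\to^+\hat u$ and $\hat u$ was chosen first. So $w$ is private. It lies in the support of $\hat u$, and every support containing $w$ contains $u$. Hence $\hat w=\hat u$.

*Edges.* Consider an edge of $H$ from $g$ to $f$. Suppose first that $g$ is not private. It suffices to show $g\to^+\hat f$. For an old edge this is clear. For the new parent of a filler it follows from $o(f)\to^*f$. For the new parent of a private write labelled $\lambda$ it follows from $o_\lambda\to^+\ell_\lambda\to^*\hat f$.

If $g$ is private, then $g=\mathsf{src}(f)$. The event $f$ is on the spine, since otherwise $g$ would be a filler. So $g$ is in the support of the leader event $\hat f$, which gives $\hat g\to^*\hat f$. Together with $g\to^+f$, this yields $g\prec f$.

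*Coherence.* Let $w\prec e$ be on the same variable. If $\hat w=\hat e$, or if $e$ is not private, then $w\to^+e$ and we are done. Otherwise $w\to^+\hat e$, so $w\le\mathsf{src}(\hat e)$. Since $\hat w\ne\hat e$, (†) gives $w<e$. ∎

### 6.2 Short Witnesses

*Proof of Theorem 11.* In $H$, *mark* the essential writes, the sources of essential events, and the first write in the support of each essential load or update. At most $3|K|$ writes are marked, and the following holds.

> (∗) The chain of every filler starts with a marked write.

We shrink $H$ while preserving $K$, the marked writes, (∗) and the admissibility of $\prec$ on the surviving events.

**Shortening the spine.** Let the spine be $s_1\prec s_2\prec\dots$, and let $m_i(x)$ be the $<$-greatest write $w\preceq s_i$ on $x$. The *signature* of position $i$ consists of

- the state of the leader after its events among $s_1,\dots,s_i$, and
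- for each $x$, the value of $m_i(x)$ and the number of marked writes on $x$ up to and including $m_i(x)$.

There are at most $S=Q\,(|\mathsf{Dom}|(3|K|+1))^{|\mathsf{Var}|}$ signatures. Suppose that $i<j$ have the same signature, and let

$$I_x=\{w\mid m_i(x)<w\le m_j(x)\}.$$

This set contains no marked or initial write. By coherence, its spine events are exactly the writes on $x$ among $s_{i+1},\dots,s_j$. Its other members are fillers.

Delete $s_{i+1},\dots,s_j$ and all the sets $I_x$. Attach the first leader event after $s_j$, if there is one, to the last leader event among $s_1,\dots,s_i$. If the latter does not exist, it gets no parent. The states match, and any new edge lies in $\prec$.

Consider a surviving event $e$ whose source was in $I_x$. It is not essential, because its source is unmarked. If $e=s_k$, then $k>j$, since $k\le i$ would give $\mathsf{src}(e)\le m_i(x)$. In all cases $\mathsf{src}(e)=m_j(x)$. For an update this holds because $e\notin I_x$. A load must be on the spine, and then it follows from $m_j(x)\prec e$ and coherence.

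We let $e$ read from $m_i(x)$, which has the same value. If $e$ is an update, $m_i(x)$ is now its immediate predecessor. The new edge lies in $\prec$:

- If $e$ is on the spine, then $m_i(x)\preceq s_i\prec e$.
- If $e$ is a filler, then by (∗) its chain starts outside $I_x$, and hence at or before $m_i(x)$. So $m_i(x)$ precedes $e$ in this chain.

Coherence holds for the redirected loads, because every surviving write at most $m_j(x)$ is at most $m_i(x)$. The chain of each surviving filler keeps its first write, so (∗) is preserved. Repeating this step leaves a spine of length at most $S$.

**Shortening the chains.** Now also mark the initial writes, the writes on the spine and the sources of spine events. At most $M=3|K|+|\mathsf{Var}|+2S$ writes are marked. Every unmarked write is a filler, and by (∗) it is an update. It can be read only by the filler that follows it.

Suppose that $w<w'$ are unmarked writes with the same value and with no marked write between them. Delete the writes after $w$, up to and including $w'$. If an update read from $w'$, let it read from $w$. The new edge lies in $\prec$, because these writes were in one chain. When no such pair remains, there are at most $|\mathsf{Dom}|$ consecutive unmarked writes.

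The result is a witness with at most $|K|+S+(|\mathsf{Dom}|+1)M$ events. By Lemma 12, this is at most exponential in the input size. ∎

## 7 Conclusion

Over finite data domains, a set of atomic operations makes parameterized safety verification under RA undecidable exactly when it lets the environment isolate a leader. Every other operation, including fences, can be added to the two classes of [6] without raising their complexity.

The algorithms of Sections 5 and 6 decide the branching semantics for arbitrary operations. They therefore also give a sound, though incomplete, safety check for environments with CAS.

Two questions remain open. For loop-free environments, we have not classified the sets that contain a non-duplicable operation but no one-shot step. The saturating increment without a return value is the simplest example. Our complexity bounds also assume an explicitly listed domain, and we have not determined the complexity for word-sized values given in binary.
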